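# Optimal estimation of a dominant location under an unrestricted background

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parametric peak is observed together with an arbitrary background. Barua and Basu (2025) proved consistency and asymptotic normality for the location of the peak, assuming that a weighted kernel estimator recovers the background. We remove this assumption. A tuning-free estimator, which uses neither the background nor the mixing weight, is consistent whenever the location is identified. If the relevant density ratios have at most $k$ monotone pieces, its error is bounded by the local Hellinger modulus of the true law at order $k\log n/n$. The modulus at order $1/n$ is a lower bound at every law, and the factor $k\log n$ cannot be reduced in general. For finite $k$ we also determine when root-$n$ estimation is possible, and prove a central limit theorem in that case.

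## 1 Introduction

Data often consist of one regular subpopulation and a remainder that is hard to model. The standard description is the contamination mixture (Huber, 1964)

$$f(y)=\pi_0 f_0(y;\theta^*)+(1-\pi_0)f_1(y),\qquad \pi_0\in(0,1),\tag{1}$$

where $f_0$ is parametric and $f_1$ is arbitrary. Robust statistics judges a procedure at the least favourable $f_1$. For a normal mean and a small contamination fraction, the minimax error is of order $n^{-1/2}+(1-\pi_0)$, which does not vanish (Chen, Gao and Ren, 2018). Recent confidence sets adapt to the amount of contamination, but are still assessed at its worst shape (Luo and Gao, 2026; Diakonikolas et al., 2026).

The mixture literature obtains consistency in two ways. One is to restrict the background, for instance to a symmetric law or a normal mixture (Bordes, Delmas and Vandekerkhove, 2006; Cai and Jin, 2010). The other is to seek the heaviest component that fits under $f$ (Rudas, Clogg and Lindsay, 1994; Rudas, 1999). When that component is known, its weight can be estimated (Patra and Sen, 2016), at rate $n^{-1/2}$ if the background vanishes on an interval (Nguyen and Matias, 2014). Arias-Castro and Jiang (2021) prove consistency for shape-constrained components.

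Barua and Basu (2025) aim at $\theta^*$ with $f_1$ unrestricted. Their Theorems 2 and 3 give consistency and a normal limit for a plug-in likelihood evaluated at the true $\pi_0$. Their Assumption 3 postulates weights whose kernel estimator converges to $f_1$. Their Assumption 8 postulates that the first-order plug-in error is $o_p(n^{-1/2})$. Neither is verified for the weights that their EM algorithm produces.

We determine what can be achieved from the sample alone. Our estimator maximizes the weight of the peak subject to one multiscale test, which takes linear time after sorting. The results are as follows.

1. The estimator is consistent under identifiability alone, with no condition on the smoothness or tails of $f_1$ (Theorem 1).
2. It satisfies a finite-sample bound that adapts to the individual background. So does a confidence set that is valid for all backgrounds (Theorem 2).
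3. This bound is sharp, including its factor $k\log n$ (Theorem 3).
4. For finite $k$, root-$n$ estimation is possible exactly when the zero set of $f_1$ carries enough information about $\theta$. A one-step correction is then asymptotically normal (Theorem 4). If $f_1$ is positive everywhere, no estimator has a root-$n$ limit that holds locally uniformly.

Several ingredients have precedents. The Hellinger modulus is due to Donoho and Liu (1991), and its local use follows Cai and Low (2015). Compton and Valiant (2025) nearly attain it for the centre of certain symmetric laws by interval tests, and Wang and Gao (2026) treat that problem through quantiles at many scales. We know of no such result for model (1). Binary trees of order statistics give distribution-free inference in Walther and Zhao (2023) and Ho and Walther (2026). Penalizing a dyadic partition by its size is classical (Donoho, 1997). Our main new step is Lemma 3: a partition with $O(k\log n)$ cells retains a constant fraction of the Hellinger evidence against a false $\theta$.

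## 2 Estimating a single dominant component

Let $Y_1,\dots,Y_n$, $n\ge2$, be i.i.d. from (1), where $f_1$ is any Lebesgue density on $\mathbb R$. Write $f_\theta=f_0(\cdot;\theta)$, and let $P$ and $P_\theta$ be the laws with densities $f$ and $f_\theta$. The following is assumed throughout.

**Condition 1.** The parameter set $\mathcal C\subset\mathbb R^q$ is compact and contains $\theta^*$. Each $f_\theta$ is positive, and $\theta\mapsto f_\theta$ is continuous into $L^1$.

Define

$$D(\theta)=\int\big(\sqrt{\pi_0f_\theta}-\sqrt f\big)_+^2,\qquad R_f(t)=\max\{\|\theta-\theta^*\|:\theta\in\mathcal C,\ D(\theta)\le t\}.$$

We call $R_f$ the *local modulus*. The set $\Theta_0=\{D=0\}$ consists of those $\theta$ for which (1) holds with the same $f$ and $\pi_0$ and some background.

The location is *identified* if $\Theta_0=\{\theta^*\}$. This says that no other member of the family fits under $f$ with weight $\pi_0$ or more, so the peak is dominant. Otherwise two locations generate the same data, and no estimator is consistent for both.

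Let $k(f)$ be the least $k$ such that, for every $\theta\in\mathcal C$, at most $k-1$ points cut $\mathbb R$ into open intervals on which $f/f_\theta$ is monotone. Put $k(f)=\infty$ if there is no such $k$.

This number is finite whenever $f_1(y)$ and $f_0(y;\theta)$ are described by finitely many formulas and inequalities involving arithmetic operations, $\exp$ and $\log$. Indeed, the real exponential field is o-minimal (Wilkie, 1996), so a definable family of functions has a uniformly bounded number of monotone pieces (van den Dries, 1998, Chapter 3). Finite mixtures of normal, Cauchy, Laplace, gamma and uniform densities are examples.

### 2.1 A fast domination test via binary partitions

**Blocks.** Put $N=n+1$. The order statistics cut $\mathbb R$ into intervals $I_1,\dots,I_N$, numbered from left to right, each containing its right endpoint when that is finite. Starting from $\{1,\dots,N\}$, recursively split each set of $m\ge2$ indices into its first $\lfloor m/2\rfloor$ and last $\lceil m/2\rceil$ elements. The resulting $2N-1$ sets are the *blocks*.

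A block at depth $d$ has size $\lfloor N2^{-d}\rfloor$ or $\lceil N2^{-d}\rceil$. A parent is at most three times as large as either child. The *cell* of a block $B$ is $I_B=\bigcup_{i\in B}I_i$. A *partition* $\mathcal T$ is a partition of $\{1,\dots,N\}$ into blocks, and $|\mathcal T|$ is its number of blocks.

**Test statistic.** We measure the evidence against $\pi P_\theta\le P$ by

$$T_{\mathcal T}(\pi,\theta)=\sum_{B\in\mathcal T}\Big(\sqrt{N\pi P_\theta(I_B)}-\sqrt{|B|}\Big)_+^2,\qquad T_n(\pi,\theta)=\max_{\mathcal T}\{T_{\mathcal T}(\pi,\theta)-6|\mathcal T|\}.$$

**Estimator.** Let $(\hat\pi_n,\hat\theta_n)$ be any measurable solution of

$$\text{maximize }\pi\quad\text{over }(\pi,\theta)\in[0,1]\times\mathcal C\quad\text{subject to }T_n(\pi,\theta)\le0.\tag{2}$$

The feasible set is nonempty and compact. For $\alpha\in(0,1)$, define the confidence set

$$\hat\Theta_\alpha=\{\theta\in\mathcal C:T_n(\pi_0,\theta)\le2\log(1/\alpha)\}.$$

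Only the confidence set uses $\pi_0$. Any positive lower bound on the weight may play this role, since (1) remains valid, with a new background, when $\pi_0$ is decreased.

**Stochastic error bound.** Put

$$S_{\mathcal T}=\sum_{B\in\mathcal T}\Big(\sqrt{NP(I_B)}-\sqrt{|B|}\Big)^2,\qquad \Lambda_n=\max_{\mathcal T}\,(S_{\mathcal T}-5|\mathcal T|)_+ .$$

**Lemma 1.** For every $f$, every $n$ and every $x\ge0$, we have $\Pr(\Lambda_n>x)\le e^{-x/2}$.

### 2.2 Consistency, optimal rates and asymptotic normality

**Theorem 1 (Consistency).** For every background, $\operatorname{dist}(\hat\theta_n,\Theta_0)\xrightarrow{p}0$. In particular, $\hat\theta_n\xrightarrow{p}\theta^*$ whenever the location is identified.

The next two theorems are the main result. The upper bound does not require identifiability, and its constants do not depend on the family, on $q$ or on $\pi_0$.

**Theorem 2 (Finite-sample bound).** There are a universal constant $C$ and a constant $C_\alpha$, depending only on $\alpha$, with the following property. For every background, with probability at least $1-\alpha$, we have $\theta^*\in\hat\Theta_\alpha$ and

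$$\|\theta-\theta^*\|\le R_f\!\left(\frac{C\,k(f)\log n+C_\alpha}{n}\right)\qquad\text{for all }\theta\in\hat\Theta_\alpha\cup\{\hat\theta_n\}.$$

Let $\phi$ be the standard normal density. The *normal model* means $f_\theta=\phi_\theta:=\phi(\cdot-\theta)$ with $\mathcal C=[-\frac12,\frac12]$.

**Theorem 3 (Optimality).** The following bounds hold even when $\pi_0$ is known.

(a) Fix any law (1) and any $\eta\in(0,1)$, and put $\rho=R_f\big(\eta^2(1-\pi_0)/(4n)\big)$. There is a law $f'$ of the form (1), with weight $\pi_0$ and location $\theta'$, such that $\|\theta'-\theta^*\|=\rho$ and the two laws of the sample are within $\eta$ in total variation. Consequently:

- Every estimator has error at least $\rho/2$, with probability at least $(1-\eta)/2$, under one of $f$ and $f'$.
- Every confidence set with coverage $1-\alpha$ for all locations and backgrounds has diameter at least $\rho$, with probability at least $1-2\alpha-\eta$, under $f$ itself.

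(b) In the normal model, fix $\pi_0$ and $a\in(0,\frac12)$. There is $c>0$ such that, for all integers $14\le k_n\le n^a$,

$$\liminf_{n\to\infty}\ \inf_{\tilde\theta_n}\ \sup_f\ \Pr\nolimits_f\left\{|\tilde\theta_n-\theta^*|>R_f\!\left(\frac{c\,k_n\log n}{n}\right)\right\}\ge\frac12 .$$

The infimum is over all estimators. The supremum is over laws (1) with identified location and $k(f)\le k_n$.

For the limit distribution we need smoothness of the parametric family.

**Condition 2.** The point $\theta^*$ is interior to $\mathcal C$, and $\theta\mapsto\sqrt{f_\theta}\in L^2$ is continuously differentiable near $\theta^*$.

Then $\theta\mapsto f_\theta\in L^1$ is also continuously differentiable near $\theta^*$. Let $\dot f$ be its derivative there. Call a set $E$ *informative* if

$$\int_E(h^\top\dot f)_+>0\qquad\text{for every }h\ne0.$$

For a normal location, this means that $E$ has positive measure on both sides of $\theta^*$.

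Let $Z=\{f_1=0\}$, and let $G$ be the largest open set with zero background mass. If $k(f)<\infty$, then $Z=\{f/f_{\theta^*}=\pi_0\}$ is a finite union of intervals and points. In that case $Z$ and $G$ agree up to a null set.

Our correction is one scoring step for a conditional likelihood, like the one Efron (2007) uses on a prescribed null region. Here the region is selected from the data. Fix $m$ and divide $[-m,m]$ into bins $A$ of length $2^{-m}$. With $P_n$ the empirical law, put

$$\hat{\mathcal A}=\{A:P_n(A)\le\hat\pi_nP_{\hat\theta_n}(A)+n^{-1/4}\},\qquad u_A(\theta)=\nabla_\theta\log\frac{P_\theta(A)}{\sum_{A'\in\hat{\mathcal A}}P_\theta(A')},$$

$$\hat V=\sum_{A\in\hat{\mathcal A}}P_n(A)\,u_A(\hat\theta_n)u_A(\hat\theta_n)^\top,\qquad \check\theta_n=\hat\theta_n+\hat V^{-1}\sum_{A\in\hat{\mathcal A}}P_n(A)\,u_A(\hat\theta_n).$$

Set $\check\theta_n=\hat\theta_n$ when these expressions are undefined.

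**Theorem 4 (Root-$n$ rate and CLT).** Assume Condition 2.

(a) If the location is identified and $G$ is informative, then $\hat\theta_n-\theta^*$ and $\hat\pi_n-\pi_0$ are $O_p(n^{-1/2})$. For every sufficiently large fixed $m$, the matrix $\hat V$ converges in probability to a positive definite matrix $V$, and

$$\sqrt n\,(\check\theta_n-\theta^*)\rightsquigarrow\mathcal N(0,V^{-1}).$$

(b) If $Z$ is not informative, there are laws $f^{(n)}$ of the form (1), with weight $\pi_0$ and locations $\theta_n$, such that $\sqrt n\,\|\theta_n-\theta^*\|\to\infty$ while the total variation distance between the laws of the sample under $f^{(n)}$ and $f$ tends to zero. Hence no estimator has error $O_p(n^{-1/2})$ both under $f$ and along $f^{(n)}$.

For identified laws with $k(f)<\infty$, exactly one of the two cases applies.

### 2.3 Estimation algorithm

The maximum over partitions is computed by dynamic programming.

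**Algorithm 1** (evaluation of $T_n(\pi,\theta)$ from the sorted sample)

1. Evaluate the distribution function of $P_\theta$ at the observations.
2. For each block, set $t_B=\big(\sqrt{N\pi P_\theta(I_B)}-\sqrt{|B|}\big)_+^2-6$.
3. Set $U(B)=t_B$ for singletons. For a block with children $B_1,B_2$, set $U(B)=\max\{t_B,\,U(B_1)+U(B_2)\}$.
4. Return $U(\{1,\dots,N\})$.

**Cost.** A partition of a block either leaves it whole or partitions both children, so the recursion is exact. It takes $O(n)$ operations. Since $T_n$ is nondecreasing in $\pi$, bisection finds the largest feasible weight at each $\theta$. Problem (2) then reduces to a $q$-dimensional search, which need not be concave.

## 3 Estimating several components

Suppose that

$$f=\sum_{j=1}^J a_jf_0(\cdot;\theta_j)+\Big(1-\sum_{j=1}^Ja_j\Big)f_1,$$

with $J$ known. Barua and Basu extract the peaks one at a time and assume an accurate background estimate at each stage. We treat the peaks jointly.

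Put $\pi_0=\sum_ja_j$. Let $\theta$ collect the $\theta_j$ and $J-1$ of the relative weights $a_j/\pi_0$, and let $f_\theta$ be the normalized mixture of the peaks. Restrict $\theta$ to a compact set on which the labels are fixed. Condition 1 is inherited from $f_0$, so Theorems 1, 2 and 3(a) apply unchanged. Theorem 4 applies if the combined family satisfies Condition 2.

The following sufficient condition, valid for one peak or several, does not restrict the mass of the background.

**Corollary 1.** Assume Condition 2. Suppose that $f_\theta\ne f_{\theta^*}$ in $L^1$ for $\theta\ne\theta^*$, and that the coordinates of $\dot f$ are linearly independent. There is $\eta>0$ such that Theorem 4(a) applies for every $\pi_0\in(0,1)$ and every background whose closed support $K$ satisfies $P_{\theta^*}(K)<\eta$.

## 4 Conclusion

A dominant location can be estimated consistently without first recovering the background. For piecewise monotone density ratios, the local modulus determines the accuracy, and the cost of adapting to the background is of order $k\log n$ in its argument.

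Two limitations remain. The factor $k\log n$ is necessary for a uniform guarantee, but particular backgrounds allow more, as Theorem 4(a) shows. Also, we do not claim that the variance $V^{-1}$ is efficient, and in general it is not the known-background variance in the theorem of Barua and Basu.

## 5 Examples

We calculate the rates in two cases of the normal model. The estimator is (2) in both.

### 5.1 Normal backgrounds

**Corollary 2.** Let $\theta^*=0$ and let $f_1$ be the $\mathcal N(\mu,\tau^2)$ density. If $\tau<1$, then the location is identified, $k(f)\le4$, and

$$R_f(t)=t^{\kappa+o(1)}\quad(t\downarrow0),\qquad \kappa=\frac{1-\tau^2}{2-\tau^2}.$$

Thus $\hat\theta_n$ converges at rate $n^{-\kappa+o(1)}$, and the exponent is optimal in the sense of Theorem 3(a). If $\tau>1$, or if $\tau=1$ and $\mu\ne0$, the location is not identified.

The second simulation of Barua and Basu uses $0.6\,\mathcal N(10,16)+0.4\,\mathcal N(15,1)$. With the variance of the peak known, its optimal rate is $n^{-15/31+o(1)}$.

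### 5.2 Backgrounds with isolated zeros

For $\beta,L>0$, let $\mathcal H(\beta,L)$ consist of the laws (1) for which there are unknown points $y_-\in[-2,-1]$ and $y_+\in[1,2]$ with

$$f_1(y)\le L|y-y_\pm|^\beta\qquad\text{whenever }|y-y_\pm|\le\tfrac12.$$

No monotonicity is assumed.

**Corollary 3.** Fix $\pi_0$, and put $\rho_n=(\log n/n)^{\beta/(2\beta+1)}$. There are constants $C,c>0$ such that

$$\sup_{\mathcal H(\beta,L)}\Pr(|\hat\theta_n-\theta^*|>C\rho_n)\to0,\qquad \liminf_n\inf_{\tilde\theta_n}\sup_{\mathcal H(\beta,L)}\Pr(|\tilde\theta_n-\theta^*|\ge c\rho_n)\ge\tfrac12.$$

Hence $\hat\theta_n$ attains the minimax rate for all $\beta$ and $L$ simultaneously.

## Proofs and supporting results

Write $\Lambda=\Lambda_n$. For a block $B$ and a parameter $\theta$, put

$$p_B=NP(I_B),\quad v_B=N\pi_0P_\theta(I_B),\quad s_B=(\sqrt{p_B}-\sqrt{|B|})^2,\quad e_B=(\sqrt{v_B}-\sqrt{p_B})_+^2,$$

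and let $E_{\mathcal T}(\theta)=\sum_{B\in\mathcal T}e_B$. Almost surely, all $p_B$ are positive.

### Proof of Lemma 1

Fix $\mathcal T$. The vector $(p_B/N)_{B\in\mathcal T}$ consists of sums of uniform spacings, so it is Dirichlet with parameters $|B|$. Since $-\log x\ge2(1-\sqrt x)$ and $\sum p_B=\sum|B|=N$,

$$S_{\mathcal T}\le\sum_{B\in\mathcal T}|B|\log(|B|/p_B).$$

The Dirichlet moment formula gives

$$\mathbb E\,e^{S_{\mathcal T}/2}\le\frac{\prod_{B}\psi(|B|)}{\psi(N)},\qquad \psi(m)=\frac{m^{m/2}\,\Gamma(m/2)}{\Gamma(m)}.$$

By Stirling's formula, $\Gamma(x)=\sqrt{2\pi}\,x^{x-1/2}e^{-x+\mu(x)}$ with $0<\mu(x)<1/(12x)$. Therefore

$$\psi(m)\,(e/2)^{-m/2}=\sqrt2\,e^{\mu(m/2)-\mu(m)}\in[1,2]\qquad(m\ge1).$$

It follows that $\mathbb E\,e^{S_{\mathcal T}/2}\le2^{|\mathcal T|}$.

A partition with $t$ blocks is determined by a full binary tree with $t$ leaves, and there are at most $4^{t-1}$ such trees. Since $8e^{-5/2}<2/3$, Markov's inequality yields

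$$\Pr(\Lambda>x)\le\tfrac14e^{-x/2}\sum_{t\ge1}(8e^{-5/2})^t\le e^{-x/2}.\qquad\square$$

### Supporting lemmas for the upper bounds

**Lemma 2.** Let $\xi=(6\Lambda2^\Lambda/N)^{1/2}$. Then $\sqrt{\hat\pi_n}\ge\sqrt{\pi_0}-\xi$. Moreover, simultaneously for all partitions $\mathcal T$ and all $\theta\in\hat\Theta_\alpha$,

$$E_{\mathcal T}(\hat\theta_n)\le34|\mathcal T|+26\Lambda2^\Lambda,\qquad E_{\mathcal T}(\theta)\le22|\mathcal T|+2\Lambda+4\log(1/\alpha).$$

*Proof.* Put $\pi'=\pi_0/(1+\xi)^2$. We show that $(\pi',\theta^*)$ is feasible in (2), using $\pi_0P_{\theta^*}\le P$.

If $|\mathcal T|\ge\Lambda$, then $T_{\mathcal T}(\pi',\theta^*)\le S_{\mathcal T}\le6|\mathcal T|$.

If $|\mathcal T|<\Lambda$, then $S_{\mathcal T}\le6\Lambda$. Each $B\in\mathcal T$ has depth $d\le|\mathcal T|-1$, so $|B|\ge N2^{-d-1}\ge N2^{-\Lambda}$. Hence

$$\sqrt{p_B}\le\sqrt{|B|}+\sqrt{6\Lambda}\le(1+\xi)\sqrt{|B|},$$

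and $T_{\mathcal T}(\pi',\theta^*)=0$.

Thus $\hat\pi_n\ge\pi'$, which gives the first claim. By that claim and the feasibility of $(\hat\pi_n,\hat\theta_n)$,

$$T_{\mathcal T}(\pi_0,\hat\theta_n)\le2T_{\mathcal T}(\hat\pi_n,\hat\theta_n)+2N\xi^2\le12|\mathcal T|+12\Lambda2^\Lambda.$$

For $\theta\in\hat\Theta_\alpha$ we have $T_{\mathcal T}(\pi_0,\theta)\le6|\mathcal T|+2\log(1/\alpha)$. Both bounds now follow from $E_{\mathcal T}(\theta)\le2T_{\mathcal T}(\pi_0,\theta)+2S_{\mathcal T}$ and $S_{\mathcal T}\le5|\mathcal T|+\Lambda$. $\square$

**Lemma 3.** Let $k=k(f)<\infty$. For every $\theta$ and every sample without ties, there is a partition $\mathcal T$ such that

$$|\mathcal T|\le1+3(k+1)\lceil\log_2N\rceil,\qquad ND(\theta)\le50E_{\mathcal T}(\theta)+168S_{\mathcal T}+12(k+1).$$

*Proof.* Let $r=\pi_0f_\theta/f$, and choose at most $k-1$ break points between which $r$ is monotone. Let $\mathcal M$ consist of $1$, $N$, and the indices $i$ for which $I_i$ contains a break point. Then $|\mathcal M|\le k+1$.

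*Construction.* Starting from the root, split a block $B$ whenever $|B|\ge2$ and $\operatorname{dist}(B,\mathcal M)<|B|$. Let $\mathcal T$ be the resulting partition.

Blocks at the same depth differ in size by at most one. At a given depth, an index in $\mathcal M$ can therefore cause only three splits: of the block containing it, and of the nearest block on each side. Splits occur at no more than $\lceil\log_2N\rceil$ depths. This proves the bound on $|\mathcal T|$.

Put $\Delta_B=N\int_{I_B}(\sqrt r-1)_+^2f$. Then $ND(\theta)=\sum_{B\in\mathcal T}\Delta_B$, and

$$\Delta_B\le v_B\le2e_B+2p_B.\tag{3}$$

*Blocks with $\operatorname{dist}(B,\mathcal M)\le1$.* These are singletons, and there are at most $3(k+1)$ of them. For each, $p_B\le2s_B+2$, so (3) gives $\Delta_B\le2e_B+4s_B+4$.

*Blocks with $\operatorname{dist}(B,\mathcal M)\ge2$.* Such a block has two neighbours in $\mathcal T$. Neither meets $\mathcal M$, because every block of $\mathcal T$ that meets $\mathcal M$ is a singleton. So $r$ is monotone on the union of the three cells, and one neighbour $B'$ satisfies

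$$\sup_{I_B}r\le\inf_{I_{B'}}r\le v_{B'}/p_{B'}.\tag{4}$$

The parent $B''$ of $B'$ was split, whereas $B$ was not. Since $B$ is adjacent to $B'$,

$$|B|\le\operatorname{dist}(B,\mathcal M)\le|B''|+\operatorname{dist}(B'',\mathcal M)\le2|B''|\le6|B'|.$$

If $p_B\le24p_{B'}$, then (4) gives

$$\Delta_B\le p_B\big(\sqrt{v_{B'}/p_{B'}}-1\big)_+^2\le24e_{B'}.$$

If $p_B>24p_{B'}$, then

$$\sqrt{p_B}\le\sqrt{s_B}+\sqrt{6|B'|}\le\sqrt{s_B}+\sqrt{6s_{B'}}+\tfrac12\sqrt{p_B}.$$

By Cauchy–Schwarz, $p_B\le28(s_B+s_{B'})$. Then (3) gives $\Delta_B\le2e_B+56(s_B+s_{B'})$.

Each block serves as $B'$ at most twice. Summing the three bounds proves the lemma. $\square$

### Proof of Theorem 1 (Consistency)

Let $Q_{d,1},\dots,Q_{d,2^d}$ be the intervals between consecutive quantiles of $P$ of orders $j2^{-d}$. Define

$$\gamma_d(\theta)=\sum_j\{\pi_0P_\theta(Q_{d,j})-P(Q_{d,j})\}_+.$$

This function is continuous in $\theta$ and nondecreasing in $d$.

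Suppose $\gamma_d(\theta)=0$ for all $d$. Since $f>0$, every open set is, up to a null set, a countable disjoint union of intervals $Q_{d,j}$. So $\pi_0P_\theta\le P$ on open sets, and hence on Borel sets. That is, $\theta\in\Theta_0$.

Fix $\epsilon>0$. The increasing open sets $\{\gamma_d>0\}$ therefore cover the compact set $\{\theta\in\mathcal C:\operatorname{dist}(\theta,\Theta_0)\ge\epsilon\}$. For some $d$, the function $\gamma_d$ is bounded away from zero on that set.

For $N\ge2^d$, let $\mathcal T_d$ consist of all blocks at depth $d$. We have $(v_B-p_B)_+\le2\sqrt{v_Be_B}$. Cauchy–Schwarz and Lemmas 1 and 2 give

$$\sum_{B\in\mathcal T_d}\{\pi_0P_{\hat\theta_n}(I_B)-P(I_B)\}_+\le2\sqrt{E_{\mathcal T_d}(\hat\theta_n)/N}=O_p(n^{-1/2}).\tag{5}$$

The finite endpoints of these cells are sample quantiles, and they converge to those of the $Q_{d,j}$. The family $\{f_\theta\}$ is compact in $L^1$, hence uniformly integrable. So the left side of (5) equals $\gamma_d(\hat\theta_n)+o_p(1)$. Thus $\gamma_d(\hat\theta_n)\xrightarrow{p}0$, and the theorem follows. $\square$

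### Proof of Theorem 2 (Finite-sample bound)

By Lemma 1, the event $\Lambda\le2\log(1/\alpha)$ has probability at least $1-\alpha$. Since $T_{\mathcal T}(\pi_0,\theta^*)\le S_{\mathcal T}\le5|\mathcal T|+\Lambda$ for all $\mathcal T$, this event implies $\theta^*\in\hat\Theta_\alpha$.

The error bound is trivial if $k(f)=\infty$. Otherwise, for $\theta\in\hat\Theta_\alpha\cup\{\hat\theta_n\}$, take the partition of Lemma 3. It may depend on $\theta$ and on the data, because Lemma 2 and the bound on $S_{\mathcal T}$ hold for all partitions at once. On the same event we obtain $ND(\theta)\le Ck(f)\log n+C_\alpha$. The definition of $R_f$ finishes the proof. $\square$

### A supporting construction for the lower bounds

We work in the normal model and use the second-moment method (Ingster and Suslina, 2003). In this subsection, constants $C$ depend only on $\pi_0$.

Let $s,M$ be positive integers and put $\ell=1/(sM)$. Divide $[1,2]$ into $s$ groups of $M$ intervals, each of length $\ell$. A vector $z\in\{1,\dots,M\}^s$ selects one interval from each group. Let $W_z$ be the union of the selected intervals and their reflections about zero.

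For small $\delta>0$, set

$$b_0=\pi_0\{\phi+2\delta(\phi_1+\phi_{-1})\},\qquad b=b_0+\{1-\pi_0(1+4\delta)\}\mathbf 1_{[3,4]}.$$

Then $b$ is a density, bounded below on $[-2,2]\cup[3,4]$ uniformly in small $\delta$. The inequality $e^{\delta y}\le1+\delta e^y$ shows that $b_0\ge\pi_0\phi_{\pm\delta}$. For $\sigma\in\{-1,1\}$, define

$$g_{\sigma,z}=(b_0-\pi_0\phi_{\sigma\delta})\mathbf 1_{W_z},\qquad f_{\sigma,z}=b-g_{\sigma,z}+\mathbf 1_{[3,4]}\int g_{\sigma,z}.$$

The density $f_{\sigma,z}$ has the form (1) with $\theta^*=\sigma\delta$. Its background vanishes on $W_z$ and is at most $C\delta$ on $[-\frac52,\frac52]$. Also, $0\le g_{\sigma,z}\le C\delta$.

**Lemma 4.** Let $s$ and $M$ depend on $n$, with $n\ell/\log n\to\infty$ and, for some $\epsilon>0$ and all large $n$, $s^2\ell\le n^{-\epsilon}$. Put $\delta^2=\gamma\log n/(n\ell)$. If $\gamma>0$ is small enough in terms of $\pi_0$ and $\epsilon$, then

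$$\inf_{\tilde\theta_n}\max_{\sigma,z}\Pr\nolimits_{f_{\sigma,z}}(|\tilde\theta_n-\sigma\delta|\ge\delta)\ge\tfrac12-o(1).$$

*Proof.* Let $H(z,z')$ count the coordinates in which $z$ and $z'$ agree. Since $W_z$ and $[3,4]$ are disjoint,

$$0\le\int\frac{(f_{\sigma,z}-b)(f_{\sigma,z'}-b)}{b}\le C\delta^2\ell\,H(z,z')+C\delta^2s^2\ell^2.$$

Let $\bar P_\sigma$ be the average over $z$ of the laws of the sample. For independent uniform $z,z'$, the count $H$ is binomial with parameters $s$ and $1/M$. Using $s/M=s^2\ell$, we get

$$1+\chi^2(\bar P_\sigma,b^{\otimes n})\le e^{C\gamma s^2\ell\log n}\Big(1+\frac{n^{C\gamma}}M\Big)^s\le\exp\{s^2\ell\,(C\gamma\log n+n^{C\gamma})\}.$$

This tends to one when $C\gamma<\epsilon$. So the total variation distance between $\bar P_1$ and $\bar P_{-1}$ tends to zero. The two events $\{|\tilde\theta_n-\sigma\delta|<\delta\}$, $\sigma=\pm1$, are disjoint, and the claim follows. $\square$

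### Proof of Theorem 3 (Optimality)

**Part (a).** Put $t=\eta^2(1-\pi_0)/(4n)$, and let $\theta'$ attain the maximum defining $R_f(t)$. Set

$$w=(f-\pi_0f_{\theta'})_+,\qquad \zeta=\int(\pi_0f_{\theta'}-f)_+,\qquad \lambda=\frac{\zeta}{1-\pi_0+\zeta}.$$

Since $\int w=1-\pi_0+\zeta$, the function $f'=\pi_0f_{\theta'}+(1-\lambda)w$ is a density of the required form. Cauchy–Schwarz gives $\zeta^2\le4\pi_0D(\theta')$.

Where $f<\pi_0f_{\theta'}$, we have $f'=\pi_0f_{\theta'}$. Elsewhere $f'=f-\lambda w$, so $(\sqrt f-\sqrt{f'})^2\le\lambda^2w^2/f\le\lambda^2w$. Hence

$$\int(\sqrt f-\sqrt{f'})^2\le D(\theta')+\frac{\zeta^2}{1-\pi_0}\le\frac{4t}{1-\pi_0}=\frac{\eta^2}n.$$

This squared Hellinger distance is subadditive over products, and its square root bounds total variation. So the laws of the sample are within $\eta$.

The bound for estimators is the usual two-point argument. Under $f$, a valid confidence set contains $\theta^*$ with probability at least $1-\alpha$, and contains $\theta'$ with probability at least $1-\alpha-\eta$. This gives the bound on its diameter.

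**Part (b).** Take $s=\lfloor k_n/14\rfloor$ and $M=\lceil n^{1/2+a}/s\rceil$. Then $\frac12n^{-1/2-a}\le\ell\le n^{-1/2-a}$, so Lemma 4 applies with $\epsilon=\frac12-a$.

The endpoints of $W_z$ and $[3,4]$ cut the line into at most $4s+3$ intervals. On each, $f_{\sigma,z}/\phi_\theta$ is a nonnegative combination of $1/\phi_\theta$ and exponentials of linear functions, and is therefore convex. Thus $k(f_{\sigma,z})\le8s+6\le k_n$.

Uniformly over $\theta\in\mathcal C$, the derivative $\partial_\theta\sqrt{\phi_\theta(y)}$ is bounded away from zero on $1\le|y|\le2$, and it has the sign of $y$. Since $f_{\sigma,z}=\pi_0\phi_{\theta^*}$ on $W_z$, there is $c_1=c_1(\pi_0)>0$ with

$$D(\theta)\ge c_1s\ell\,(\theta-\theta^*)^2.$$

In particular, the location is identified. Using $k_n\le28s$,

$$R_{f_{\sigma,z}}\Big(\frac{ck_n\log n}n\Big)^2\le\frac{28c\log n}{c_1n\ell}=\frac{28c}{c_1\gamma}\,\delta^2.$$

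For small $c$ this is less than $\delta^2$, and Lemma 4 completes the proof. $\square$

### Proof of Theorem 4 (Root-$n$ rate and CLT)

Write $\dot P(A)=\int_A\dot f$.

**The rate in (a).** Let $h$ be a unit vector. Since $G$ is open and informative, the Lebesgue differentiation theorem gives an interval $Q=Q_{d,j}$, with compact closure in $G$, such that $h^\top\dot P(Q)>0$. By compactness of the sphere, finitely many such intervals suffice for all $h$. Subdividing them to a common depth $d$ gives a finite family $\mathcal Q$ and a constant $c>0$ with

$$\max_{Q\in\mathcal Q}h^\top\dot P(Q)\ge c\|h\|\qquad\text{for all }h\in\mathbb R^q.$$

With probability tending to one, the corresponding cells $I_B$ of $\mathcal T_d$ lie in $G$, where $P=\pi_0P_{\theta^*}$. For these cells, Theorem 1 and differentiability in $L^1$ give

$$\pi_0P_{\hat\theta_n}(I_B)-P(I_B)=\pi_0(\hat\theta_n-\theta^*)^\top\dot P(Q)+o_p(\|\hat\theta_n-\theta^*\|).$$

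By (5), $\{\pi_0c-o_p(1)\}\|\hat\theta_n-\theta^*\|\le O_p(n^{-1/2})$.

For any one of these cells, feasibility and Lemma 1 give

$$\sqrt{N\hat\pi_nP_{\hat\theta_n}(I_B)}\le\sqrt{|B|}+\sqrt{6\cdot2^d}\le\sqrt{N\pi_0P_{\theta^*}(I_B)}+O_p(1).$$

Here $P_{\theta^*}(I_B)$ has a positive limit and differs from $P_{\hat\theta_n}(I_B)$ by $O_p(n^{-1/2})$. So $\hat\pi_n\le\pi_0+O_p(n^{-1/2})$. Lemma 2 supplies the reverse bound.

**The limit in (a).** For each of the finitely many bins,

$$P_n(A)-\hat\pi_nP_{\hat\theta_n}(A)=(1-\pi_0)\int_Af_1+O_p(n^{-1/2}).$$

With probability tending to one, $\hat{\mathcal A}$ is therefore the fixed set $\mathcal A^*$ of bins with zero background mass. We may replace $\hat{\mathcal A}$ by $\mathcal A^*$, and all sums below run over this set. Put $u_A=u_A(\theta^*)$. Then

$$\hat V\xrightarrow{p}V:=\sum_AP(A)\,u_Au_A^\top.$$

Apply the covering argument above to the bins. For all large $m$ and every $h\ne0$, it shows that $h^\top\dot P(A)$ takes both signs on $\mathcal A^*$. The vector $u_A$ differs from $\dot P(A)/P_{\theta^*}(A)$ by a vector independent of $A$. So $h^\top u_A$ cannot vanish for all $A$, and $V$ is positive definite.

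The identity $\sum_AP_\theta(A)u_A(\theta)=0$ holds for all $\theta$ near $\theta^*$. At $\theta^*$ it implies $\sum_AP(A)u_A=0$ and $\pi_0\sum_Au_A\dot P(A)^\top=V$. Using it at $\hat\theta_n$, we find

$$\begin{aligned}\sum_AP_n(A)u_A(\hat\theta_n)&=\sum_A\{P_n(A)-\pi_0P_{\hat\theta_n}(A)\}\,u_A(\hat\theta_n)\\&=\sum_A(P_n-P)(A)\,u_A-V(\hat\theta_n-\theta^*)+o_p(n^{-1/2}).\end{aligned}$$

Therefore

$$\check\theta_n-\theta^*=V^{-1}\sum_A(P_n-P)(A)\,u_A+o_p(n^{-1/2}).$$

The last sum is an average of i.i.d. bounded, centred vectors with covariance $V$. The central limit theorem gives the result.

**Part (b).** Choose a unit vector $h$ with $h^\top\dot f\le0$ almost everywhere on $Z$. Let $g=h^\top\dot f/(2\sqrt{f_{\theta^*}})\in L^2$. As $\delta\downarrow0$,

$$\frac{\sqrt{D(\theta^*+\delta h)}}{\delta}\le\left\|\Big(\sqrt{\pi_0}\,g-\frac{\sqrt f-\sqrt{\pi_0f_{\theta^*}}}{\delta}\Big)_+\right\|_2+o(1).$$

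The function inside the norm is bounded by $|g|$. It vanishes almost everywhere on $Z$ and tends to zero off $Z$. By dominated convergence, $D(\theta^*+\delta h)=o(\delta^2)$.

Hence $\sqrt n\,R_f(c/n)\to\infty$ for every $c>0$. Apply Theorem 3(a) with $\eta=\eta_n\to0$ sufficiently slowly. $\square$

### Proof of Corollary 1

Consider the functions

$$\frac{f_\theta-f_{\theta^*}}{\|f_\theta-f_{\theta^*}\|_1}\quad(\theta\ne\theta^*),\qquad \frac{h^\top\dot f}{\|h^\top\dot f\|_1}\quad(\|h\|=1).$$

They form a compact subset of $L^1$, because every sequence of parameters has a subsequence that converges either to some $\theta\ne\theta^*$ or to $\theta^*$ with a limiting direction. Each such function $g$ satisfies $\int g_+=\frac12$.

Since $f_{\theta^*}>0$, compactness gives $\eta>0$ such that $P_{\theta^*}(K)<\eta$ implies $\int_K|g|<\frac12$ for all of them. Each is then positive on a non-null subset of $G=K^c$. For the first family this proves identifiability. For the second it proves that $G$ is informative. $\square$

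### Proof of Corollary 2

Let $\tau<1$ and $a=\tau^{-2}-1$. Write $f=\pi_0\phi\,(1+w)$, where $\log w$ is a quadratic with leading term $-ay^2/2$.

The critical points of $f/\phi_\theta$ solve $w'-\theta w=\theta$. The derivative of the left side is $w$ times a quadratic. By Rolle's theorem there are at most three solutions, so $k(f)\le4$.

Next,

$$D(\delta)=\pi_0\int\big(e^{\delta y/2-\delta^2/4}-\sqrt{1+w(y)}\big)_+^2\phi(y)\,dy,$$

which is positive for $\delta\ne0$ because $w$ is bounded. Let $\delta\downarrow0$, put $y_\delta=\{2\log(1/\delta)/a\}^{1/2}$, and fix $\epsilon\in(0,1)$.

On $[0,(1-\epsilon)y_\delta]$ we have $w\ge\delta^{(1-\epsilon)^2+o(1)}>e^{\delta y}-1$. So the integrand vanishes for all $y\le(1-\epsilon)y_\delta$. Beyond that point it is at most $\delta^2y^2e^{\delta y}\phi(y)$.

On the unit interval starting at $(1+\epsilon)y_\delta$ we have $w=o(\delta)$, so the integrand is eventually at least $\delta^2\phi(y)$. Together these give

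$$\delta^{2+(1+\epsilon)^2/a+o(1)}\le D(\delta)\le\delta^{2+(1-\epsilon)^2/a+o(1)}.$$

Negative $\delta$ is handled by reflection. Thus $D(\delta)=|\delta|^{2+1/a+o(1)}$. Since $D$ is continuous and positive away from zero, inversion gives the stated modulus, with $\kappa=(2+1/a)^{-1}$.

Finally, $\phi_{t\nu}\le\phi+te^{\nu^2/2}\phi_\nu$ for $t\in[0,1]$. In both remaining cases, $f_1\ge c\phi_\nu$ for some $c>0$ and $\nu\ne0$. Then $\pi_0\phi_{t\nu}\le f$ for small $t>0$, so the location is not identified. $\square$

### Proof of Corollary 3

**Upper bound.** Constants depend only on $\pi_0,\beta,L$, and all probability statements are uniform over the class. Put $\ell_n=(\log n/n)^{1/(2\beta+1)}$ and $K=[y_+,y_++\ell_n]$.

The density $f$ is bounded below on $K$. With probability tending to one, $K$ therefore contains at least $cn\ell_n$ consecutive intervals $I_i$.

Any run of $m$ consecutive indices contains a block of size at least $m/6$. To see this, take the largest block inside the run that contains its middle index. Unless that block is the root, its parent leaves the run and so has size at least $m/2$.

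Hence $I_B\subset K$ for some block with $|B|\ge cn\ell_n$, after decreasing $c$. This block belongs to a partition with at most $1+\lceil\log_2N\rceil$ blocks. By Lemmas 1 and 2, at $\theta=\hat\theta_n$ we have $e_B+s_B\le C\log n$ with probability tending to one. Since $n\ell_n/\log n\to\infty$, it follows that $p_B\ge cn\ell_n/2$ and

$$v_B/p_B\le\big(1+\sqrt{e_B/p_B}\big)^2\le1+C\rho_n.$$

On $K$ we have $f\le\pi_0\phi_{\theta^*}(1+C\rho_n)$. If $\hat\theta_n>\theta^*$, then also $\phi_{\hat\theta_n}/\phi_{\theta^*}\ge e^{(\hat\theta_n-\theta^*)/2}$ on $K$. So

$$v_B/p_B\ge\frac{e^{(\hat\theta_n-\theta^*)/2}}{1+C\rho_n}.$$

Thus $\hat\theta_n-\theta^*\le C\rho_n$. The interval $[y_--\ell_n,y_-]$ gives the other direction.

**Lower bound.** Apply Lemma 4 with $s=1$ and $M=\lceil1/\ell_n\rceil$. Then $\ell_n/2\le\ell\le\ell_n$ and $\sqrt\gamma\,\rho_n\le\delta\le\sqrt{2\gamma}\,\rho_n$.

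Let $y_\pm$ be the centres of the two intervals in $W_z$. The background vanishes within $\ell/2$ of these points and is at most $C\delta$ within $\frac12$ of them. For small $\gamma$ we have $C\delta\le L(\ell/2)^\beta$, so every $f_{\sigma,z}$ lies in $\mathcal H(\beta,L)$. Lemma 4 gives the claim. $\square$
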